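# EVALUATION COMPLEXITY OF FINITE CONVERGENCE FOR WEAKLY SHARP NONMONOTONE MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed variational inequalities in $\mathbb R^n$ with an $L$-Lipschitz, possibly nonmonotone mapping are considered. The solution set is weakly sharp with modulus $\alpha$ and lies within distance $D$ of the starting point. The feasible set and the convex term are known, and only exact evaluations of the mapping are counted. For $n\ge3$ and $\kappa=LD/\alpha$ above an absolute constant, the number of evaluations needed to find an exact solution is determined. It is of order $n\log\kappa$ under $\theta$-pseudomonotonicity, of order $n^2\log\kappa$ if every solution solves the dual problem, and $\kappa^{\Theta(n)}$ if the dual problem is only assumed to be solvable. The upper bounds are attained by deterministic methods, and the lower bounds hold for randomized methods. In the second case the method uses exponentially many proximal steps. This is unavoidable if the feasible set is accessible only through projections, but polynomial time suffices for bounded rational polyhedral data and a polynomial-time computable mapping.

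**Keywords.** Finite convergence; Minty condition; Mixed variational inequalities; Oracle complexity; Weak sharpness.

**2020 Mathematics Subject Classification.** 49J40, 90C33, 90C60.

## 1. INTRODUCTION

Weak sharpness is the standard hypothesis under which an iterative method reaches an exact solution in finitely many steps. Rockafellar [20] proved finite termination of the proximal point method at a sharp solution. Ferris [6] and Burke and Ferris [5] treated sets of weak sharp minima. Patriksson [18] and Marcotte and Zhu [14] carried the notion over to variational inequalities, where termination theorems and iteration estimates are now available under monotonicity assumptions (see, e.g., [1, 15, 23]). Mixed variational inequalities (MVIs) were studied by Huang and He [9] and by Nguyen and Qin [17]. The termination theorem of [17] also admits nonmonotone mappings. In that case, however, it assumes that the iterates approach the solution set, and it does not estimate the number of steps. This leaves open when a weakly sharp nonmonotone problem can be solved exactly from an arbitrary starting point, and at what cost.

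The known complexity results for nonmonotone problems do not settle this. Their usual hypothesis is the Minty condition, that is, solvability of the dual problem (see, e.g., [10]). Under this condition, Anagnostides, Farina, Sandholm and Zhang [2] compute an $\varepsilon$-solution in time polynomial in $n$ and $\log(1/\varepsilon)$. But a nonmonotone mapping can be arbitrarily small far from the solution set. Hence no accuracy that depends only on the Lipschitz constant, the initial distance and the modulus of sharpness locates a solution. The methods of [7, 11] do give exact answers, but they rely on rationality of the solutions.

In this paper, we answer the question for the classes of problems that appear in [17]. Let $X^*$ and $X_*$ be the solution sets of the MVI and of its dual. Suppose that the mapping $F$ is $L$-Lipschitz and that $X^*$ is weakly sharp with modulus $\alpha$ and lies within distance $D$ of the starting point. Put $\kappa=LD/\alpha$. We count exact evaluations of $F$, and treat computations with the feasible set and the convex term $\theta$ as free. For $n\ge3$ and $\kappa$ above an absolute constant, the optimal counts are as follows.

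| Additional assumption | Evaluations needed for an exact solution |
|---|---|
| $F$ is $\theta$-pseudomonotone | $\Theta(n\log\kappa)$ |
| $X^*\subset X_*$ | $\Theta(n^2\log\kappa)$ |
| $X_*\ne\emptyset$, or none | $\kappa^{\Theta(n)}$ |

The second line is our principal result. Its hypothesis is that of [17, Corollary 3.1], and it coincides with the Minty condition when the solution is unique. The quadratic dependence on $n$ contrasts with the $O(n\log(1/\varepsilon))$ evaluations that suffice for approximate solution of convex programs and monotone variational inequalities [13, 16]. Neither randomization nor derivatives of $F$ can remove it.

The upper bound rests on the fact that weak sharpness yields, after one evaluation of $F$, a finite list containing a solution. We search this list by centerpoint cuts, as Basu and Oertel [3] do in convex minimization. The cuts are those of projection-type methods [21], and a related extragradient step is combined with the ellipsoid method in [2]. For the lower bound, we use a polytope whose vertices lie over a moment curve. The polynomials from the classical separation theorem for Gaussian quadrature nodes [22] then provide so many alternative cuts that an evaluation reveals only $O(1/n)$ bits about the solution.

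Section 2 fixes the notation and states the known facts that we use. Section 3 gives the model, the upper bounds and the lower bounds, in this order.

## 2. PRELIMINARIES

We work in $\mathbb R^n$ with the Euclidean norm. We write $B(x,r)$ for a closed ball, $d(x,C)$ for the distance to a set $C$, and $P_C$ for the projection onto a nonempty closed convex set $C$. Let $X\subset\mathbb R^n$ be nonempty, closed and convex, let $\theta:\mathbb R^n\to\mathbb R$ be convex, and let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz on $X$, with $L>0$. The MVI asks for $x^*\in X$ such that
$$\langle F(x^*),x-x^*\rangle+\theta(x)-\theta(x^*)\ge0,\quad\forall x\in X.\tag{2.1}$$
Its dual asks for $x^*\in X$ such that
$$\langle F(x),x-x^*\rangle+\theta(x)-\theta(x^*)\ge0,\quad\forall x\in X.\tag{2.2}$$
The solution sets are denoted by $X^*$ and $X_*$, respectively.

**Definition 2.1.** The mapping $F$ is $\theta$-pseudomonotone on $X$ if, for all $x,y\in X$,
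$$\langle F(x),y-x\rangle+\theta(y)-\theta(x)\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle+\theta(y)-\theta(x)\ge0.$$

Continuity of $F$ gives $X_*\subset X^*$, and $\theta$-pseudomonotonicity gives $X^*\subset X_*$ (see [17, Proposition 2.1]).

Let $J(z)$ be the minimizer of $\theta+\frac L2\|\cdot-z\|^2$ over $X$. It is characterized, among the points of $X$, by
$$L\langle J(z)-z,x-J(z)\rangle+\theta(x)-\theta(J(z))\ge0,\quad\forall x\in X,\tag{2.3}$$
and $z\mapsto J(z)-z$ is nonexpansive [4]. Put $R(x):=J(x-F(x)/L)$. By (2.3), a point $x\in X$ solves (2.1) if and only if $R(x)=x$. Thus one evaluation of $F$ tests whether a point is a solution.

**Lemma 2.1** (Rado [19]). *Every nonempty finite set $V\subset\mathbb R^n$ has a centerpoint, that is, a point $c\in\operatorname{conv}V$ such that each closed half-space containing $c$ contains at least $|V|/(n+1)$ points of $V$.*

**Lemma 2.2** (Grünbaum [8]). *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

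**Lemma 2.3** ([7, Lemma 6.2.4 and Theorem 6.4.1]). *Let $P\subset\mathbb R^n$ be a nonempty rational polytope whose vertices have encoding length at most a given number $\nu$. Suppose that an oracle, for each rational $c$, either confirms that $c\in P$ or returns a rational $g$ with $\langle g,c-x\rangle>0$ for all $x\in P$. Then a point of $P$ can be found in oracle-polynomial time in $n$ and $\nu$.*

A set is $\delta$-separated if its points are at mutual distances at least $\delta$. By comparison of volumes, a maximal $\delta$-separated subset of a ball of radius $r$ in $\mathbb R^m$ has between $(r/\delta)^m$ and $(1+2r/\delta)^m$ points. Every point of the ball is at distance less than $\delta$ from such a subset.

## 3. MAIN RESULTS

We measure weak sharpness through its characterization in [17, Theorem 3.1(b)].

**Definition 3.1.** The set $X^*$ is weakly sharp with modulus $\alpha>0$ if it is nonempty, closed and convex and, for all $\bar x\in X^*$ and $x\in X$,
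$$\alpha\,d(x,X^*)\le\langle F(\bar x),x-P_{X^*}(x)\rangle+\theta(x)-\theta(P_{X^*}(x)).\tag{3.1}$$

**Remark 3.1.** In [17] the constant may depend on $\bar x$. If (3.1) holds at $\bar x$ with constant $\alpha$, it holds at $\bar x'\in X^*$ with constant $\alpha-L\|\bar x-\bar x'\|$. By compactness, every bounded weakly sharp solution set therefore has a modulus.

Fix $n$ and $L,D,\alpha>0$, and put $\kappa:=LD/\alpha$. Let $\mathcal P$ be the class of problems $(X,\theta,F,x_0)$ as in Section 2 for which $X^*$ is weakly sharp with modulus $\alpha$, $x_0\in X$ and $d(x_0,X^*)\le D$. We consider three subclasses:

- $\mathcal P_1$, in which $F$ is $\theta$-pseudomonotone on $X$;
- $\mathcal P_2$, in which $X^*\subset X_*$;
- $\mathcal P_3$, in which $X_*\ne\emptyset$.

Then $\mathcal P_1\subset\mathcal P_2\subset\mathcal P_3\subset\mathcal P$.

**Example 3.1.** Let $X=[0,1]^2$, $\theta=0$ and $F(x)=(1+x_2,1+x_1)$. On $X$ we have $\langle F(x),x\rangle\ge\langle F(0),x\rangle\ge\|x\|$. So $X^*=X_*=\{0\}$ is weakly sharp with modulus 1. The points $(1,0)$ and $(0,1)$ show that $F$ is not $\theta$-pseudomonotone.

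**Definition 3.2.** A *method* knows $X,\theta,x_0,L,D,\alpha$. It adaptively chooses query points in $X$, receives the exact values of $F$ there, and outputs a point of $X$. Its other computations are unrestricted, and it may be randomized. For a class $\mathcal C$, let $N(\mathcal C)$ be the least $T$ such that some method, on every problem of $\mathcal C$, uses at most $T$ evaluations and outputs a point of $X^*$ with probability at least $1/2$.

Allowing queries outside $X$ would not change $N$ for our classes, because $F$ can be replaced by $F\circ P_X$.

**Theorem 3.1.** *There are absolute constants $c,C,\kappa_0>0$ such that, for all $n\ge3$ and $\kappa\ge\kappa_0$,*

(i) $cn\ln\kappa\le N(\mathcal P_1)\le Cn\ln\kappa$;

(ii) $cn^2\ln\kappa\le N(\mathcal P_2)\le Cn^2\ln\kappa$;

(iii) $\kappa^{cn}\le N(\mathcal P_3)\le N(\mathcal P)\le\kappa^{Cn}$.

*The upper bounds are attained by deterministic methods. The lower bounds hold already for $\theta=0$, polytopes $X$ and $C^\infty$ mappings $F$, even if each query returns all derivatives of $F$.*

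This theorem follows from the explicit estimates in Theorems 3.2–3.5. We start with two lemmas for the upper bounds. The first assertion of Lemma 3.1 is a form of the familiar one-step termination property (cf. [6, 14]).

**Lemma 3.1.** *Consider a problem in $\mathcal P$.*

(i) *If $\bar x\in X^*$ and $\|z-(\bar x-F(\bar x)/L)\|<\alpha/L$, then $J(z)\in X^*$. In particular, $R(x)\in X^*$ whenever $x\in X$ and $d(x,X^*)<\alpha/(2L)$.*

(ii) *Let $Z$ be a maximal $(\alpha/L)$-separated subset of $B(x_0-F(x_0)/L,\,2D)$. Then $V_0:=J(Z)$ has at most $(1+4\kappa)^n$ points and meets $X^*$.*

*Proof.* (i) Put $\bar z=\bar x-F(\bar x)/L$, $y=J(z)$ and $a=L(y-z)$. Since $J(\bar z)=\bar x$, we have $F(\bar x)=L(J(\bar z)-\bar z)$. Hence $\|a-F(\bar x)\|\le L\|z-\bar z\|<\alpha$. Let $y^*=P_{X^*}(y)$. By (2.3), $\theta(y)-\theta(y^*)\le-\langle a,y-y^*\rangle$. So (3.1) gives
$$\alpha\|y-y^*\|\le\langle F(\bar x)-a,y-y^*\rangle,$$
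which forces $y=y^*$. The second assertion follows because $x\mapsto x-F(x)/L$ is 2-Lipschitz on $X$.

(ii) For $\bar x=P_{X^*}(x_0)$, the point $\bar z$ lies in the stated ball. Some $z\in Z$ satisfies $\|z-\bar z\|<\alpha/L$, and (i) applies. The bound on $|V_0|$ is the volume estimate of Section 2. $\square$

**Lemma 3.2.** *Let $c\in X$, $y=R(c)$ and $g=F(y)-F(c)+L(c-y)$. If $g=0$, then $y\in X^*$. Moreover,*
$$\langle g,c-x^*\rangle\ge\frac{\|g\|^2}{2L},\quad\forall x^*\in X_*.\tag{3.2}$$

*Proof.* By (2.3),
$$\langle F(y)-g,x-y\rangle+\theta(x)-\theta(y)\ge0,\quad\forall x\in X.$$
This proves the first assertion. Taking $x=x^*\in X_*$ and using (2.2) at $y$, we get $\langle g,y-x^*\rangle\ge0$. Squaring the inequality $\|g-L(c-y)\|\le L\|c-y\|$ gives $\langle g,c-y\rangle\ge\|g\|^2/(2L)$. The sum of these two estimates is (3.2). $\square$

The cut (3.2) is strict when $g\neq0$, but its depth may be arbitrarily small, so it need not preserve any ball of known radius around a solution. Lemma 3.1 allows us to count points instead of measuring volume.

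**Theorem 3.2.** *Let $n\ge1$ and $\kappa\ge1$. There are deterministic methods that find an exact solution with at most the following numbers of evaluations of $F$:*

(i) $5n\ln(17\kappa^2)+3$ *on $\mathcal P_1$;*

(ii) $2n(n+1)\ln(1+4\kappa)+3$ *on $\mathcal P_2$;*

(iii) $(1+4\kappa)^n+1$ *on $\mathcal P$.*

*Proof.* (iii) Evaluate $F(x_0)$ and test every point of $V_0$.

(ii) Evaluate $F(x_0)$ and form $V_0$. Given $V_k$, choose a centerpoint $c\in\operatorname{conv}V_k\subset X$. Compute $y$ and $g$ as in Lemma 3.2, using two evaluations. If $g=0$, output $y$. Otherwise put
$$V_{k+1}:=\{v\in V_k:\langle g,c-v\rangle>0\}.$$
By (3.2) and the inclusion $X^*\subset X_*$, no solution is discarded. So $V_{k+1}\ne\emptyset$ by Lemma 3.1. The discarded points are those in a closed half-space containing $c$, and hence $|V_{k+1}|\le(1-\frac1{n+1})|V_k|$. After $k$ unsuccessful rounds,
$$1\le|V_k|\le e^{-k/(n+1)}(1+4\kappa)^n.$$
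Thus $k\le n(n+1)\ln(1+4\kappa)$, and the total number of evaluations is $1+2(k+1)$.

(i) Evaluate $F(x_0)$. Put $Y=X\cap B(x_0,D)$, $\psi_0=\langle F(x_0),\cdot\rangle+\theta$ and
$$C_0:=\{x\in Y:\psi_0(x)\le\min_Y\psi_0+2LD^2\}.$$
Given $C_k$, let $c$ be its centroid relative to the affine hull of $C_0$. Compute $R(c)$, test it, and output it if it is a solution. Otherwise choose $\zeta\in\partial\theta(c)$ and put
$$C_{k+1}:=\{x\in C_k:\langle F(c)+\zeta,x-c\rangle\le0\}.$$

Let $\bar x=P_{X^*}(x_0)$ and $\psi(x)=\langle F(\bar x),x-\bar x\rangle+\theta(x)-\theta(\bar x)$. Since $\psi\ge0$ on $X$, inequality (3.1) yields $\psi\ge\alpha\,d(\cdot,X^*)$ on $X$. On $Y$ we have $|\psi-\psi_0+\psi_0(\bar x)|\le2LD^2$. It follows that $\bar x\in C_0$ and that $\psi\le4LD^2$ on $C_0$.

Put $\beta=1/(17\kappa^2)$ and $C'=\bar x+\beta(C_0-\bar x)$. In an unsuccessful round, $d(c,X^*)\ge\alpha/(2L)$ by Lemma 3.1. Hence, for $z\in C'$,
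$$\begin{aligned}\langle F(z),c-z\rangle+\theta(c)-\theta(z)&=\psi(c)-\psi(z)+\langle F(z)-F(\bar x),c-z\rangle\\&\ge\frac{\alpha^2}{2L}-4\beta LD^2-4\beta LD^2>0.\end{aligned}$$
The contrapositive of Definition 2.1 gives $\langle F(c),z-c\rangle+\theta(z)-\theta(c)<0$. Therefore $\langle F(c)+\zeta,z-c\rangle<0$. So each cut preserves $C'$ and defines a proper half-space of the affine hull of $C_0$. By Lemma 2.2, $k$ unsuccessful rounds imply $(1-1/e)^k\ge\beta^n$, whence $k\le\frac52n\ln(17\kappa^2)$. Each round uses two evaluations. $\square$

The method in (ii) applies $J$ to exponentially many points. Theorem 3.5(ii) shows that this cannot be avoided in general. For rational polyhedral data it can be.

**Corollary 3.1.** *Let $X$ be a polytope given by rational inequalities, let $\theta$ be the maximum of a given finite list of rational affine functions, and let $L$ be rational. Suppose that $F$ takes rational values at rational points of $X$ and can be evaluated there in polynomial time. If $X^*$ is weakly sharp and $X^*\subset X_*$, then an exact solution can be computed in time polynomial in the encoding length of $X,\theta,L$, independently of the modulus.*

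*Proof.* Fix $\bar x\in X^*$ and define $\psi$ as above. By (2.1) and (2.2), $\psi$ vanishes on $X^*$. By (3.1), it is positive on $X\setminus X^*$. Thus $X^*$ is the projection of a bounded face of the polyhedron $\{(x,t):x\in X,\ t\ge\theta(x)\}$. In particular, $X^*$ is a polytope whose vertices have polynomial encoding length.

We apply Lemma 2.3 to $X^*$. If $c\notin X$, return a violated inequality. If $c\in X$, compute $y$ and $g$ as in Lemma 3.2. This takes polynomial time, since $y$ is obtained from a convex quadratic program [12]. If $g=0$, stop with the solution $y$. Otherwise $g$ is a valid oracle answer by (3.2). $\square$

We now turn to the lower bounds, in which $\theta=0$. Rescaling $x$ and $F$ transforms $(L,D,\alpha)$ into any triple with the same $\kappa$, and the classes grow with $L$. It therefore suffices to construct problems with one convenient triple whose ratio $LD/\alpha$ is at most $\kappa$.

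Write $x=(u,w)\in\mathbb R^p\times\mathbb R^q$, where $p\ge2$ and $p+q=n$. Let $0<\delta\le\rho\le1$, and let $u_1,\dots,u_K\in\mathbb R^p$ be $\rho$-separated unit vectors. We can have $K\ge\rho^{-(p-1)}$, by lifting a separated subset of the unit ball of $\mathbb R^{p-1}$ to a hemisphere. Fix a $C^\infty$ function $\varphi:[0,\infty)\to[0,1]$ with $\varphi=1$ on $[0,\frac1{20}]$, $\varphi=0$ on $[\frac9{20},\infty)$ and $|\varphi'|\le3$. Put $\varphi_i(x)=\varphi(\|u-u_i\|/\delta)$.

**Lemma 3.3.** *Let $X$ be compact and convex, and let $v\in S:=\{(u,w)\in X:u=u_i\}$. Suppose that*
$$1-\langle u_i,u\rangle\ge\frac\rho4\,d(x,S),\quad\forall x=(u,w)\in X.\tag{3.3}$$
*Let $G:\mathbb R^n\to\mathbb R^n$ be bounded, Lipschitz and $C^\infty$, with $\langle G(x),x-v\rangle>0$ on $X\setminus S$. Define*
$$F(x):=-\varphi_i(x)(u_i,0)+\varepsilon(1-\varphi_i(x))G(x).\tag{3.4}$$
*If $\varepsilon>0$ is small enough in terms of $\sup\|G\|$ and the Lipschitz constant of $G$, then $F$ is $(4/\delta)$-Lipschitz. Moreover, $X^*=S$ is weakly sharp with modulus $\rho/4$, $v\in X_*$, and $F=\varepsilon G$ near every point with $\|u-u_i\|\ge\delta/2$.*

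*Proof.* The first term of (3.4) is $(3/\delta)$-Lipschitz, and the second is $(1/\delta)$-Lipschitz for small $\varepsilon$. For $\bar x,x^*\in S$ we have $\langle F(\bar x),x-x^*\rangle=1-\langle u_i,u\rangle$. With (3.3), this gives $S\subset X^*$ and the inequality (3.1) for $S$. For $x\in X\setminus S$,
$$\langle F(x),x-v\rangle=\varphi_i(x)(1-\langle u_i,u\rangle)+\varepsilon(1-\varphi_i(x))\langle G(x),x-v\rangle>0,$$
so $x\notin X^*$. The same expression vanishes on $S$, and hence $v\in X_*$. The last assertion follows from the choice of $\varphi$. $\square$

All our sets $X$ have diameter at most 3. We take $D=3$ and a starting point $x_0\in X$ independent of $i$, so that
$$LD/\alpha=48/(\rho\delta).\tag{3.5}$$
Condition (3.3) holds with $S=\{v_i\}$ for every polytope of the form
$$X=\operatorname{conv}\{v_1,\dots,v_K\},\qquad v_k=(u_k,w_k),\qquad\|w_k-w_l\|\le\rho.\tag{3.6}$$
Indeed, for $k\ne i$ we have $\|v_k-v_i\|\le\sqrt2\|u_k-u_i\|$, and so
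$$1-\langle u_i,u_k\rangle=\tfrac12\|u_k-u_i\|^2\ge\tfrac\rho4\|v_k-v_i\|.$$
This inequality extends to $X$ by convexity. We shall also use the bounded, Lipschitz and smooth field
$$H_v(x):=(x-v)/\sqrt{1+\|x-v\|^2}.$$

The three proofs below share one scheme. Suppose that a method with $T$ evaluations succeeds with probability at least $1/2$, and regard its output as query number $T+1$. We construct a random problem of the form (3.4), using a uniformly distributed index $i$ and an independent random shift $\sigma$. We also specify a finite set $\Gamma$ of vectors, a *layer* $W$ depending on $\sigma$ and on a width $\eta$, and a relation "$x$ *exposes* $i$". They have the following properties.

(a) Every solution exposes $i$. If a query $x\notin W$ does not expose $i$, then $F$ is constant near $x$, with value in $\varepsilon\Gamma$.

(b) The set $\Gamma$ is not random, and $|\Gamma|$ does not depend on $\eta$. The probability that $W$ contains a given point tends to 0 with $\eta$, uniformly in the point.

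(c) For fixed $\eta$, the bounds on $G$ and on its Lipschitz constant are uniform over the random choices.

Choose $\eta$ so small that any given set of at most $(|\Gamma|+1)^T$ points meets $W$ with probability at most $1/4$. Then choose one $\varepsilon$ for all the problems. By averaging, some deterministic method succeeds on the random problem with probability at least $1/2$. As long as its answers lie in $\varepsilon\Gamma$, its queries lie in a fixed set $Q$ of at most $(|\Gamma|+1)^T$ points. Consequently, there is a shift $\sigma$ such that
$$Q\cap W=\emptyset\quad\text{and}\quad\mathbb P(\text{one of the }T+1\text{ queries exposes }i\mid\sigma)\ge\tfrac14.\tag{3.7}$$
For this $\sigma$, induction and (a) show that every query before the first exposure lies outside $W$ and that $F$ is constant near it. In particular, derivatives of $F$ give no additional information.

The next lemma is the source of the extra factor $n$. Near any point, it supplies $r+1$ cuts such that each vertex, with at most $r$ exceptions, is preserved by at least $r$ of them.

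**Lemma 3.4.** *Let $q=2r-1$ and $v_k=(u_k,t_k,t_k^2,\dots,t_k^q)$, where $t_1,\dots,t_K$ are distinct real numbers. For each $x\in\mathbb R^n$ there are an open neighborhood $U$ of $x$, a set $E$ of at most $r$ indices, vectors $g_0,\dots,g_r$, and numbers $j(k)\in\{0,\dots,r\}$ for $k\notin E$, such that*
$$\langle g_l,z-v_k\rangle>0\quad\text{whenever }z\in U,\ k\notin E,\ l\ne j(k).\tag{3.8}$$

*Proof.* Write $x=(u,\xi_1,\dots,\xi_q)$. For a real polynomial $P(t)=\sum_{s=0}^qa_st^s$, define
$$\Lambda(P):=a_0+\sum_{s=1}^qa_s\xi_s,\qquad g(P):=(0,-a_1,\dots,-a_q)\in\mathbb R^p\times\mathbb R^q.$$
Then
$$\langle g(P),x-v_k\rangle=P(t_k)-\Lambda(P).\tag{3.9}$$
It suffices to obtain (3.8) at $z=x$, since finitely many strict inequalities persist in a neighborhood.

Suppose first that $\Lambda(\pi^2)\le0$ for some nonzero polynomial $\pi$ of degree less than $r$. Take $E=\{k:\pi(t_k)=0\}$, $g_l=g(\pi^2)$ for all $l$, and $j(k)=0$. Then (3.9) gives the claim.

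Otherwise, $(A,B)\mapsto\Lambda(AB)$ is positive definite on the polynomials of degree less than $r$. Hence there is a monic polynomial $\pi$ of degree $r$ with $\Lambda(\pi A)=0$ whenever $\deg A<r$. Its zeros are real and simple. If not, $\pi=((t-a)^2+b^2)A$ with $a,b\in\mathbb R$ and $\deg A=r-2$, which leads to the contradiction
$$0=\Lambda(\pi A)=\Lambda\big(((t-a)A)^2\big)+b^2\Lambda(A^2)>0.$$
The zeros $\tau_1<\dots<\tau_r$ divide the rest of the real line into consecutive open intervals $I_0,\dots,I_r$. Define
$$P_0=\frac{\pi^2}{t-\tau_1},\qquad P_l=\frac{\pi^2}{(t-\tau_l)(t-\tau_{l+1})}\quad(0<l<r),\qquad P_r=\frac{\pi^2}{\tau_r-t}.$$
Each $P_l$ is $\pi$ times a polynomial of degree less than $r$, so $\Lambda(P_l)=0$. Also, $P_l>0$ on $I_j$ for every $j\ne l$. Take $g_l=g(P_l)$ and $E=\{k:\pi(t_k)=0\}$, and define $j(k)$ by $t_k\in I_{j(k)}$. The claim follows from (3.9). $\square$

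**Theorem 3.3.** *For $n\ge3$ and $\kappa\ge2^{14}$,*
$$N(\mathcal P_2)\ge\frac{n^2}{36}\ln(2^{-14}\kappa).$$
*This holds already for problems with a unique solution on one polytope, which depends only on the parameters of the class.*

*Proof.* Put $r=\lfloor(n+1)/4\rfloor$, $q=2r-1$, $p=n-q$ and $\rho=\delta=\sqrt{48/\kappa}$. Since $p-1\ge(n-1)/2$, we may take
$$K\ge(\kappa/48)^{(n-1)/4}.\tag{3.10}$$
Choose distinct $t_1,\dots,t_K\in[0,\rho/2]$, and let $X$ be the convex hull of the points $v_k$ of Lemma 3.4. It has the form (3.6).

*The random problem.* Call the data $(U,E,g_0,\dots,g_r,j)$ of Lemma 3.4 a chart. Finitely many charts cover $X$. Let $\Gamma$ be the set of their vectors. By compactness, there is $h>0$ such that each cube of side $h$ meeting $X$ lies in the neighborhood of one of these charts.

Let $\sigma$ be uniform on $[0,h)^n$, and divide $\mathbb R^n$ into the half-open cells of the grid $\sigma+h\mathbb Z^n$. Assign to each cell meeting $X$ the first chart that contains it. Let $W$ be the set of points at distance at most $\eta$ from the grid hyperplanes. A given point lies in $W$ with probability at most $2n\eta/h$. Let $\chi:\mathbb R^n\to[0,1]$ be the translate by $\sigma$ of a fixed smooth periodic function, chosen so that $\chi=0$ near the grid hyperplanes and $\chi=1$ outside $W$.

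Given $i$, we define a field $G_C$ for each cell $C$. If $C$ meets $X$ and its chart has $i\notin E$, draw a label $\lambda_C$ uniformly from $\{0,\dots,r\}\setminus\{j(i)\}$ and put $G_C=g_{\lambda_C}$. The labels of different cells are independent. For all other cells put $G_C=H_{v_i}$. Finally, let
$$G:=\chi G_C+(1-\chi)H_{v_i}\quad\text{on }C.$$
This field is smooth and satisfies (c). By (3.8), $\langle G(x),x-v_i\rangle>0$ on $X\setminus\{v_i\}$. Lemma 3.3 and (3.5) give a problem in $\mathcal P_2$ with $X^*=\{v_i\}$.

Say that $x=(u,w)\in X$ exposes $i$ if $\|u-u_i\|<\rho/2$ or if $i$ belongs to the set $E$ of the chart assigned to its cell. Then (a) and (b) hold, and each point exposes at most $r+1$ indices.

*The probability of exposure.* Fix $\sigma$ as in (3.7). We compare the true run of the method with a reference run that does not involve $i$. In the reference run, each cell meeting $X$ has an independent label $\lambda_C$, uniform on all of $\{0,\dots,r\}$, and every query in $C$ is answered by $\varepsilon g_{\lambda_C}$.

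Fix $i$ and $t\le T+1$, and consider the event that query $t$ is the first to expose $i$. Up to that query, both runs are the same function of the labels of the visited cells. If the first $t-1$ queries visit $k$ distinct cells, a given sequence of their labels has probability $r^{-k}$ or 0 in the true run. It has probability $(r+1)^{-k}$ in the reference run. Since $k\le t-1$,
$$\mathbb P(\text{query }t\text{ is the first to expose }i\mid\sigma,i)\le\Big(1+\frac1r\Big)^{t-1}\mathbb P_{\rm ref}(\text{query }t\text{ exposes }i).$$
The reference probabilities have sum at most $r+1$ over $i$. Averaging over $i$ and summing over $t$, we obtain from (3.7) that
$$\frac14\le\frac{r+1}K\sum_{t=1}^{T+1}\Big(1+\frac1r\Big)^{t-1}\le\frac{(r+1)^2}K\,e^{T/r}.$$
Thus $T\ge r\ln\big(K/(2r+2)^2\big)$. For $n\ge3$ we have $2r+2\le2^{n-1}$, $r\ge n/6$ and $n-1\ge2n/3$. With (3.10), these give
$$T\ge\frac{r(n-1)}4\ln\frac\kappa{48\cdot256}\ge\frac{n^2}{36}\ln(2^{-14}\kappa).\qquad\square$$

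For pseudomonotone problems, we combine Lemma 3.3 with the classical bisection construction (cf. [16]).

**Theorem 3.4.** *For $n\ge3$ and $\kappa\ge2^{57}$, we have $N(\mathcal P_1)\ge\frac n{64}\ln\kappa$.*

*Proof.* Put
$$q=\lfloor(n-1)/2\rfloor,\qquad b=\lfloor\tfrac14\log_2(\kappa/384)\rfloor,\qquad m=bq,\qquad\rho=2^{-b},\qquad\delta=\rho^3/8.$$
Then $m\ge12$, and the ratio (3.5) is at most $\kappa$. Since $p-1\ge q$, we may take $K=2^m$ and use the binary words of length $m$ as indices.

Let $h=\rho/\sqrt q$. Bisect $[0,h]^q$ to depth $m$, running cyclically through the coordinates. Each word $k$ determines a cube of side $h\rho$. Let $w_k$ be its center, and define $X$ by (3.6).

Shift all cutting levels by a number $\sigma$, uniform on $[0,h\rho/8]$. Following the shifted cuts with the component $w$, and breaking ties in a fixed way, assigns a word $\omega(x)$ to each point $x=(u,w)$. Say that $x$ exposes $i$ if $\omega(x)=i$. For $\eta\le h\rho/8$, let $W$ consist of the points for which some coordinate of $w$ is within $2\eta$ of $\sigma+h\rho\mathbb Z$.

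Given $i$, let $\ell_k$ be the signed distance to the $k$th shifted cutting hyperplane along the word $i$, with the sign chosen so that $\ell_k(v_i)<0$. Then $\ell_k(v_i)\le-3h\rho/8$. With $M=3/\eta$, define
$$f_0(x):=\max\Big\{1-\langle u_i,u\rangle,\ \max_{1\le k\le m}M^{m+1-k}\ell_k(x)\Big\}.$$
Let $f$ be the convolution of $f_0$ with a fixed smooth probability density supported in $B(0,\eta/2)$, and put $G=\nabla f$. Then $G$ is monotone and satisfies (c). Within distance $\eta$ of $X$, we have $|\ell_k|\le1$ and $|1-\langle u_i,u\rangle|<3$.

Suppose that $x\in X$ and $\|u-u_i\|<\delta/2$. Represent $x$ as a convex combination of the vertices, and let $\mu$ be the total weight of those other than $v_i$. Then $\mu\rho^2/2\le1-\langle u_i,u\rangle<\delta/2$, so $\mu<\rho/8$. Hence $\ell_k(x)\le-h\rho/4$ for all $k$, and $\omega(x)=i$. On $B(x,\eta)$, every term $M^{m+1-k}\ell_k$ is at most $-3$. Therefore $G(x)=-(u_i,0)$.

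It follows by monotonicity that $\langle G(x),x-v_i\rangle\ge1-\langle u_i,u\rangle>0$ on $X\setminus\{v_i\}$, so Lemma 3.3 applies. It also follows that
$$F=\big(\varphi_i+\varepsilon(1-\varphi_i)\big)G\quad\text{on }X.$$
The product of a positive function and a monotone mapping is pseudomonotone. Thus the problem belongs to $\mathcal P_1$.

Now let $x\in X\setminus W$ with $\omega(x)\ne i$. Call the first position $k$ at which the two words differ the *rank* of $x$. On $B(x,\eta)$ we have $\ell_k>\eta$ and $\ell_l<0$ for $l<k$, so the $k$th term dominates all the others in $f_0$. Also $\|u-u_i\|\ge\delta/2$ by the preceding argument. Hence $F=\varepsilon M^{m+1-k}\nabla\ell_k$ near $x$. This value is determined by $k$ and the $k$th bit of $\omega(x)$. So (a) and (b) hold with $|\Gamma|=2m$.

Fix $\sigma$ as in (3.7). If the largest rank seen so far is $k$ (initially 0), the history determines the first $k$ bits of $i$. A new query whose word disagrees with these bits has a predictable answer. Any other query either exposes $i$ or has a new record rank. By replaying the method, we can therefore recover an exposed index from the set of record ranks preceding its first exposure. This set is a subset of $\{1,\dots,m\}$ with at most $T$ elements. Thus
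$$\frac14\le2^{-m}\sum_{k\le T}\binom mk.$$
If $T\le m/4$, Hoeffding's inequality bounds the right side by $e^{-m/8}<1/4$. Hence $T>bq/4$. Since $b\ge\frac14\ln\kappa$ and $q\ge n/4$, the result follows. $\square$

We finally show that Theorem 3.2(ii) needs both the inclusion $X^*\subset X_*$ and free access to the feasible set.

**Theorem 3.5.** *Let $n\ge3$, $\kappa\ge48$ and $T_0=\frac14(\kappa/48)^{(n-2)/2}-1$.*

(i) $N(\mathcal P_3)\ge T_0$.

(ii) *Suppose that $\theta=0$ and that a method is not given $X$, but may evaluate $F$ and $P_X$ anywhere in $\mathbb R^n$. If it solves every such problem in $\mathcal P_2$ with probability at least $1/2$, then its worst-case total number of evaluations of $F$ and $P_X$ is at least $T_0$.*

*Proof.* Take $q=1$, $\rho=\delta=\sqrt{48/\kappa}$ and $K\ge\rho^{-(n-2)}$. Let $\sigma$ be uniform on $I=[0,\rho/4]$, and put $v=(u_i,\sigma)$ and $W=\{x:|w-\sigma|\le\eta\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero near 0 and equal to 1 outside $[-\eta,\eta]$. With $e_n$ the last coordinate vector, define
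$$G(x):=\chi(w-\sigma)\operatorname{sign}(w-\sigma)\,e_n+(1-\chi(w-\sigma))H_v(x).$$
Then $\langle G(x),x-v\rangle>0$ for $x\ne v$. Say that $x$ exposes $i$ if $\|u-u_i\|<\rho/2$, and put $\Gamma=\{\pm e_n\}$. For both choices of $X$ below, (a)–(c) hold.

(i) Let $X=\operatorname{conv}\{u_1,\dots,u_K\}\times I$. The computation following (3.6) gives (3.3) with $S=\{u_i\}\times I$. By Lemma 3.3, the problem belongs to $\mathcal P_3$. Fix $\sigma$ as in (3.7). Until the first exposure, the answers are $\varepsilon\operatorname{sign}(w-\sigma)e_n$, which do not depend on $i$. Each query exposes at most one index. Hence $(T+1)/K\ge1/4$.

(ii) Let
$$Z=\{u:\|u\|\le1-\rho^2/8\}\times I,\qquad X=\operatorname{conv}(Z\cup\{v\}),\qquad x_0=0.$$
For $x\in Z$,
$$1-\langle u_i,u\rangle=\frac{\|u-u_i\|^2+1-\|u\|^2}2\ge\frac{\|x-v\|^2+\rho^2/16}2\ge\frac\rho4\|x-v\|.$$
By convexity, (3.3) holds with $S=\{v\}$, and the problem belongs to $\mathcal P_2$.

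We have $P_X(x)=P_Z(x)$ unless $\langle x-P_Z(x),v-P_Z(x)\rangle>0$. The last coordinate contributes a nonpositive amount to this inner product, because $\sigma\in I$. So positivity requires $u\ne0$ and $\langle u/\|u\|,u_i\rangle>1-\rho^2/8$, that is,
$$\big\|u/\|u\|-u_i\big\|<\rho/2.$$
Say that a projection query exposes $i$ in this case. It exposes at most one index. Until the first exposure, projection queries are answered by the fixed mapping $P_Z$, so the bound on $|Q|$ and (3.7) remain valid. The counting argument of (i) completes the proof. $\square$

Theorems 3.2–3.5 prove Theorem 3.1, with $\kappa_0=2^{57}$. We close with two remarks on the remaining hypotheses.

**Remark 3.2.** Local strong monotonicity cannot replace weak sharpness, even if an approximate solution suffices. In the last proof, take $X=\{u:\|u\|\le1\}\times I$ and
$$F(x)=\varphi_i(x)(x-v)+\varepsilon(1-\varphi_i(x))G(x).$$
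For small $\varepsilon$, this mapping is 4-Lipschitz on $X$, it equals $x-v$ on $B(v,\rho/20)$, and $X^*=X_*=\{v\}$. The argument of (i) shows that at least $\frac14\rho^{-(n-2)}-1$ evaluations are needed to find, with probability $1/2$, a point at distance less than $\rho/2$ from $v$.

**Remark 3.3.** Finite dimension and exact evaluation are also essential. By Theorem 3.4, no bound in terms of $\kappa$ alone holds in an infinite-dimensional Hilbert space, even for pseudomonotone mappings. Moreover, $\varepsilon$ in (3.4) may be arbitrarily small. If values of $F$ are supplied only up to a fixed positive absolute error, every query with $\|u-u_i\|\ge\delta/2$ may be answered by zero. The problems of Theorem 3.4 then require at least $K/4-1=\kappa^{\Omega(n)}$ evaluations.
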